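\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Multiple Kernel simulation of the optimal Greek weight\\
at the Monte Carlo rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Greek weight of smallest variance is the score of the underlying. It is
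usually unknown, and its kernel estimators converge at nonparametric rates. We
show that it can be computed at the Monte Carlo rate, in any dimension, from a
simulator whose coefficients and noise are both hidden. We assume that the
simulator produces exactly a stochastic flow of $C^3$ diffeomorphisms with
polynomial bounds, whose transition laws are H\"older continuous in total
variation, and that it can be restarted from any state and rerun with the same
seed. The noise need not be Gaussian. Kernel corrections placed at several dates
then give unbiased estimators of the density and of its gradient in the
parameter, with finite variance and a finite expected number of calls. We deduce
unbiased Greeks for every bounded measurable payoff and, where the density is
bounded from below, the score with mean square error $O(1/N)$ from $O(N)$
expected calls. If the flow has at least $n/2+5$ derivatives in dimension $n$,
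this rate holds for the Greeks of all payoffs bounded by one simultaneously.
Lower bounds show that neither the restarts nor the reuse of seeds can be given
up, and that the simultaneous rate requires $n/2+2$ derivatives.
\end{abstract}

\section{Introduction}

We take up the problem studied by Elie \cite{Elie} and by Elie, Fermanian and
Touzi \cite{EFT}, and we keep most of their notation. A random variable
$Z(\lambda)$ of $\R^n$ depends on a parameter $\lambda\in\R^d$. For a measurable
payoff $\phi$, the price and its sensitivity at $\lambda^0$, or \emph{Greek}, are
\[
 V^\phi(\lambda):=\E[\phi(Z(\lambda))]
 \qquad\text{and}\qquad
 \beta^0:=\nabla_\lambda V^\phi(\lambda^0).
\]

Each of the three usual ways of computing $\beta^0$ has a drawback. Finite
differences need only a simulator, but for discontinuous payoffs their mean
square error decreases more slowly than the Monte Carlo rate $1/N$
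\cite{LP}. The pathwise method \cite{BG} reaches this rate but differentiates the
payoff. The third way is to find a \emph{weight} $\pi$ such that
$\beta^0=\E[\phi(Z(\lambda^0))\pi]$ for all $\phi$. If $Z(\lambda)$ has a density
$f(\lambda,\cdot)$, the weight of smallest variance is $s(\lambda^0,Z(\lambda^0))$,
where
\begin{equation}\label{score}
 s:=\nabla_\lambda f/f
\end{equation}
is the score. Malliavin calculus \cite{FLLLT} provides other weights, in general
not optimal, and it requires the coefficients of the model and the path of its
noise.

The aim of \cite{EFT,Elie} was to produce the optimal weight from simulations
alone. They randomize $\lambda$ and estimate $s$ with two kernels. With kernels of
order $p$, the resulting Greek has a mean square error of order
$N^{-2p/(d+2p+2)}$, provided that $p>n-1$ and that the density is correspondingly
smooth \cite{Elie}. A shrinking randomization improves this to $N^{-p/(p+1)}$, a
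rate proved in \cite{EFT} for a single kernel estimator and announced in
\cite{Elie} for the double one. So estimating the score brought no gain in the
rate, and the Monte Carlo rate was not reached.

\medskip
We show that the optimal weight can be computed at the Monte Carlo rate when
$Z(\lambda)$ is the terminal value of a Markov model, provided that the simulator
offers two common facilities which the estimators of \cite{Elie,EFT} do not use.
It can be \emph{restarted} from a chosen state at a chosen date, as in nested
simulation. It can be \emph{rerun with the same seed}, as in finite differences
with common random numbers. A seed is only a label. We never see the noise, we
cannot modify it, and we do not know its law.

The model is a stochastic flow of $C^3$ diffeomorphisms with polynomial bounds
(Assumption R), whose transition laws are H\"older continuous in total variation
with some positive exponent (Assumption S). The second condition is necessary for
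the Delta to have a weight with polynomially bounded first moment over every time
interval. Under these assumptions, and in every dimension, we prove the following.
\begin{itemize}
\item The values $f(\lambda^0,z)$ and $\nabla_\lambda f(\lambda^0,z)$ have unbiased
estimators with finite variance and finite expected cost, and so does the Greek of
every bounded measurable payoff (Theorems \ref{thmmain} and \ref{thmweight}).
\item On a compact set where $f$ is bounded from below, the score at any point is
estimated with mean square error $O(1/N)$ at expected cost $O(N)$. For payoffs
supported in this set, one can simulate a weight whose variance is arbitrarily
close to the minimal one (Theorem \ref{thmweight}).
\item If the flow has at least $n/2+5$ derivatives, the whole function
$\nabla_\lambda f(\lambda^0,\cdot)$ is estimated in $L^1$ at the Monte Carlo rate
(Theorem \ref{thmuniform}). This is impossible with fewer than $n/2+2$ derivatives.
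Without restarts, or without reuse of seeds, the rate is impossible even for the
score at one point (Theorem \ref{thmlower}).
\end{itemize}
The cost is the number of calls to an exact simulator, in exact arithmetic. As in
\cite{Elie}, time discretization is left aside. The rates do not depend on the
dimension, but the constants do and are very large. Our results settle what is
attainable and do not provide a competitive implementation.

\medskip
The closest earlier work is the forward--reverse density estimator of Milstein,
Schoenmakers and Spokoiny \cite{MSS}, see also \cite{BS}. It matches forward and
reverse paths of a diffusion through a kernel at one date, and we borrow this idea.
Their estimator is biased and builds the reverse paths from the known coefficients.
It has the Monte Carlo rate for $n\le4$, and beyond at the price of higher order
kernels and more smoothness. The unbiased parametrix representations of \cite{BK}
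also use the coefficients, and the unbiased Greeks of \cite{Lak} use the Gaussian
inputs of the simulation. Simulators with hidden but reusable noise are considered
by Jia, Ouyang, Pham and Zhou \cite{JOPZ}, whose derivative estimators are biased.
For independent noisy evaluations, Lam, Li and Zhang \cite{LLZ} show that no
estimator beats the rate of central differences under third order smoothness. To
our knowledge, the Monte Carlo rate has not been obtained before for the score of a
model whose coefficients and noise are unknown.

Our main device is to put a kernel correction at each of $m$ dates, so that the $m$
biases multiply. The number of dates then does the work that the order of the
kernels does in \cite{Elie}. Multiplying biases is also the principle of twicing
\cite{NHR}. Our regularity argument, which interpolates between a small weak bound
and a large smooth bound for a product of operators, is of the type developed by
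Bally and Caramellino \cite{BC}. The last bias is removed by the randomized
truncation of McLeish \cite{McL} and Rhee and Glynn \cite{RG}.

Section \ref{secconstr} builds the estimator. Section \ref{secresults} states its
properties and the lower bounds, and gives examples. All the proofs are in Section
\ref{secproofs}.

\section{Construction of the estimator}\label{secconstr}

\subsection{The simulator and the optimal weight}

Let $\Vc:=\lambda^0+[-1,1]^d$. The model is a family of random maps
$\Phi_{t,u}:\Vc\times\R^n\to\R^n$, $0\le t<u\le T$, where $\Phi_{t,u}(\lambda,y)$ is
the state at date $u$ when the state at date $t$ is $y$. Maps attached to
non-overlapping intervals are independent, and almost surely
\[
 \Phi_{t,u'}(\lambda,y)=\Phi_{u,u'}\big(\lambda,\Phi_{t,u}(\lambda,y)\big),
 \qquad t<u<u'.
\]
The underlying is $Z(\lambda):=\Phi_{0,T}(\lambda,x(\lambda))$ for a known function
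$x$, so that $\lambda$ may enter both the dynamics and the initial state.

The simulator holds independent copies $\Phi^1,\Phi^2,\dots$ of the flow. A
\emph{call} takes $(i,t,u,\lambda,y)$ and returns the vector
$\Phi^i_{t,u}(\lambda,y)$. The integer $i$ is the \emph{seed}. An algorithm may
choose each call in view of the previous answers and may draw random variables of
its own. It has no other access to the model. Its \emph{cost} is its number of calls.

Every weight satisfies $\E[\pi\,|\,Z(\lambda^0)]=s(\lambda^0,Z(\lambda^0))$, which is
why the score has the smallest variance, see \cite{EFT}. In view of \eqref{score},
we look for estimators of $f$ and of its derivatives. We fix an integer $r\ge1$, the
highest order of derivative wanted. The first order Greeks and the score correspond
to $r=1$.

\subsection{Randomization of the state at several dates}\label{secrandom}

Let $K$ be a probability density of class $C^{r+1}$ supported in the unit ball of
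$\R^n$. For $l\ge0$, set
\[
 h_l:=2^{-l},\qquad K_l:=h_l^{-n}K(\cdot/h_l),\qquad J_l:=K_l-K_{l-1},
\]
with $K_{-1}:=0$ and $h_{-1}:=2$. Define the operators
\[
 Q_lg(y):=g(y)-\int K_l(y'-y)g(y')\,dy',\qquad
 \Jc_lg(y):=\int J_l(y'-y)g(y')\,dy'.
\]
Thus $Q_l$ is the error made by kernel smoothing, $Q_{-1}$ is the identity, and
$\Jc_l=Q_{l-1}-Q_l$.

Consider dates $t_0<t_1<\dots<t_{m+1}$. Write $F_j:=\Phi_{t_{j-1},t_j}$ and
$P_jg(y):=\E[g(F_j(\lambda,y))]$, the dependence on $\lambda$ being implicit. Put
\[
 R_l:=P_1Q_lP_2Q_l\cdots Q_lP_{m+1}.
\]
Then $R_{-1}$ is the transition operator from $t_0$ to $t_{m+1}$. For large $l$ the
operator $R_l$ is very small, since it contains $m$ smoothing errors. Replacing
$Q_{l-1}$ by $Q_l$ at one date after the other gives
\begin{equation}\label{telescope}
 R_{l-1}-R_l=\sum_{j=1}^mD_{l,j},\qquad
 D_{l,j}:=P_1Q_l\cdots Q_lP_j\;\Jc_l\;P_{j+1}Q_{l-1}\cdots Q_{l-1}P_{m+1}.
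\end{equation}

Each $D_{l,j}$ contains the smooth kernel $J_l$, and this lets us simulate its
density. For $l\ge0$ we have $Q_lg(y)=\E[w\,g(y+\eta)]$, where $(w,\eta)$ equals
$(2,0)$ or $(-2,h_l\xi)$ with probability $1/2$ each, and $\xi$ has density $K$. For
$l=-1$ we take $(w,\eta)=(1,0)$. Draw such pairs $(w_i,\eta_i)$ independently, at
level $l$ for $i<j$ and at level $l-1$ for $i>j$. Let
\begin{align*}
 Y&:=F_j\big(\eta_{j-1}+F_{j-1}(\cdots\,\eta_1+F_1(y))\big),\\
 G&:=F_{m+1}\big(\eta_m+F_m(\cdots\,\eta_{j+1}+F_{j+1}(\cdot))\big).
\end{align*}
The \emph{forward particle} is $(W,Y)$ with $W:=w_1\cdots w_{j-1}$. Under the
assumptions below $G$ is a diffeomorphism, and the \emph{reverse particle} started
from $z$ is $(W^*,Y^*)$ with
\[
 Y^*:=G^{-1}(z),\qquad W^*:=w_{j+1}\cdots w_m\,|\det\nabla_zG^{-1}(z)|.
\]
The two particles are independent. For bounded measurable $g$, the change of
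variable $z=G(y')$ yields
\begin{equation}\label{repr}
 D_{l,j}g(y)=\int g(z)\,\gamma_{l,j}(\lambda,y,z)\,dz,\qquad
 \gamma_{l,j}:=\E[\Gamma_{l,j}],\qquad
 \Gamma_{l,j}:=W\,W^*J_l(Y^*-Y).
\end{equation}

\subsection{The multiple kernel based estimator}\label{secestimator}

We now take equally spaced dates from $t_0=0$ to $t_{m+1}=T$, we start from
$y=x(\lambda)$, and we choose
\begin{equation}\label{choice}
 m:=n+r+2,\qquad M_l:=h_l^{-(2n+2r+1)}.
\end{equation}
For each $j$, draw $M_l$ forward and $M_l$ reverse particles, all independent, and
match every pair:
\begin{equation}\label{defU}
 U_l(\lambda,z):=\sum_{j=1}^mU_{l,j}(\lambda,z),\qquad
 U_{l,j}:=\frac1{M_l^2}\sum_{i,i'=1}^{M_l}W_i\,W^*_{i'}\,J_l(Y^*_{i'}-Y_i).
\end{equation}
With the seeds and the shifts held fixed, $U_l$ is a smooth function of
$(\lambda,z)$. Let $\partial^a$ be a derivative of order $|a|\le r$ in these
variables.

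The simulator returns neither inverses nor derivatives. We obtain the inverses by a
search with a fixed seed and the derivatives by difference quotients. For
$\eps\in(0,1]$ this gives an approximation $U_l^\eps$ of $\partial^aU_l(\lambda^0,z)$,
specified in Lemma \ref{lemnum}. With $\eps_{l,k}:=2^{-k}e^{-|z|}/M_l$, set
\[
 \Delta_{l,0}:=U_l^{\eps_{l,0}},\qquad
 \Delta_{l,k}:=U_l^{\eps_{l,k}}-U_l^{\eps_{l,k-1}}\quad(k\ge1),
\]
where the two approximations use the same seeds and shifts. Finally, draw $(L,I)$
independently of everything else, with probabilities $\varpi_{l,k}$ proportional to
$2^{-k}h_l^{1/2}/M_l$, and compute the single term
\begin{equation}\label{defhat}
 \hat f_a(z):=\Delta_{L,I}\,/\,\varpi_{L,I}.
\end{equation}
This estimator has no bandwidth to calibrate and involves no constant of the model.

\section{Asymptotic properties}\label{secresults}

\subsection{Notations and assumptions}

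We write $\br y:=1+|y|$. The letters $C,c,\kappa$ denote positive constants and $\Xi$
a positive random variable with finite moments of all orders. They may change from
one occurrence to the next. Inverses are always taken in the state variable.

\medskip
\noindent{\bf Assumption R}\quad{\it The function $x$ is $C^{r+1}$. For all $t<u$,
almost surely, $\Phi=\Phi_{t,u}$ is $C^{r+2}$ in $(\lambda,y)$ and each
$\Phi(\lambda,\cdot)$ is a diffeomorphism of $\R^n$. There are $\Xi$ and $\kappa$ such
that, for all $(\lambda,y)\in\Vc\times\R^n$,
\begin{equation}\label{hypR}
 \sum_{|a|\le r+2}|\partial^a\Phi(\lambda,y)|
 +\big|(\nabla_y\Phi(\lambda,y))^{-1}\big|+|\Phi^{-1}(\lambda,y)|
 \le\Xi\,\br y^\kappa .
\end{equation}}

\noindent{\bf Assumption S}\quad{\it There is $\alpha\in(0,1]$ with the following
property. For all $t<u$ there are $C$ and $\kappa$ such that
\[
 \big|\E[g(\Phi_{t,u}(\lambda,y'))]-\E[g(\Phi_{t,u}(\lambda,y))]\big|
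 \le C\br y^\kappa|y'-y|^\alpha
\]
whenever $g$ is measurable, $|g|\le1$, $\lambda\in\Vc$ and $|y'-y|\le1$.}

\medskip
The statements about the score use one more assumption, which corresponds to the
lower bound on the density imposed in \cite{Elie}.

\medskip
\noindent{\bf Assumption P}\quad{\it A compact set $C_\phi\subset\R^n$ and a number
$\delta>0$ are given, and $f(\lambda^0,\cdot)>\delta$ on $C_\phi$.}

\medskip
Assumption S does not mention densities and asks for no regularity in $\lambda$.
Combined with Assumption R, it gives both.

\begin{Proposition}\label{propreg}
Under Assumptions {\rm R} and {\rm S}, each $\Phi_{t,u}(\lambda,y)$ has a density
$p=p_{t,u}(\lambda,y,\cdot)$ which is $C^r$ in $v=(\lambda,y,z)$. For every $q\ge0$
there are $C$ and $\kappa$ such that
\begin{equation}\label{classA}
 |\partial^ap(v)|+\frac{|\partial^ap(v')-\partial^ap(v)|}{|v'-v|^{1/2}}
 \le C\br y^\kappa\br z^{-q},\qquad |a|\le r,\quad 0<|v'-v|\le2 .
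\end{equation}
\end{Proposition}

\begin{Remark}
Suppose that, for all $t<u$, the Delta
$\nabla_y\E[g(\Phi_{t,u}(\lambda,y))]$ of every bounded measurable $g$ exists and is
given by a weight with $\E|\pi|\le C\br y^\kappa$. Then Assumption S holds with
$\alpha=1$. By Proposition \ref{propreg}, the converse is true under Assumption R. So
for regular flows, our results apply exactly when such weights exist. The exponent
$\alpha$ cannot be allowed to depend on the interval. For the Gamma process it would
be $\min(u-t,1)$, and the density is unbounded when $T<1$.
\end{Remark}

\subsection{Moments and distribution of the estimators}

\begin{Theorem}\label{thmmain}
Let Assumptions {\rm R} and {\rm S} hold. For $|a|\le r$, $z\in\R^n$ and $q\ge0$,
\[
 \E[\hat f_a(z)]=\partial^af(\lambda^0,z)
 \qquad\text{and}\qquad
 \E[\hat f_a(z)^2]\le C_q\br z^{-q}.
\]
The expected cost of $\hat f_a(z)$ is at most $C\br z^{\kappa_0}$ for some $\kappa_0$.
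\end{Theorem}

The constants depend on the flow only through the constants of Assumptions R and S,
including the moments of $\Xi$, on finitely many intervals. We fix $q_0>n+\kappa_0$
and call $\ell$ the probability density proportional to $\br z^{-q_0}$. We write
$\hat f(z)$ and $\hat g(z)$ for the estimators \eqref{defhat} of $f(\lambda^0,z)$ and
$\nabla_\lambda f(\lambda^0,z)$.

\begin{Theorem}\label{thmweight}
Let Assumptions {\rm R} and {\rm S} hold.

\noindent{\rm(i)} Let $\partial^a$ be a derivative in $\lambda$ of order at most $r$.
Draw $\zeta$ with density $\ell$ and set $\pi:=\hat f_a(\zeta)/\ell(\zeta)$. The
expected cost is finite, and for every measurable $\phi$ of polynomial growth,
\[
 \E[\phi(\zeta)\pi]=\partial^aV^\phi(\lambda^0)
 \qquad\text{and}\qquad \E[\phi(\zeta)^2\pi^2]<\infty .
\]

\noindent{\rm(ii)} Assume also {\rm P}. For $z\in C_\phi$, let $(\bar f_N,\bar g_N)$ be
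the mean of $N$ independent copies of $(\hat f(z),\hat g(z))$, and let
$\hat s_N(z):=\bar g_N/(\bar f_N\vee\delta)$. The expected cost is at most $CN$, and
\[
 \E|\hat s_N(z)-s(\lambda^0,z)|^2\le\frac CN,\qquad
 \sqrt N\big(\hat s_N(z)-s(\lambda^0,z)\big)
 \xrightarrow[N\to\infty]{\rm law}\mathcal N(0,\Sigma),
\]
where $\Sigma:=\Var[\hat g(z)-s(\lambda^0,z)\hat f(z)]/f(\lambda^0,z)^2$.

\noindent{\rm(iii)} Assume also {\rm P}, and that an upper bound for
$\sup_{z\in C_\phi}\E[\hat f(z)^2]$ is given. Let $Z^0:=Z(\lambda^0)$. For each integer
$M\ge1$ one can simulate, at expected cost at most $CM$, a vector $\pi_M$ such that
$\E[\pi_M|Z^0]=s(\lambda^0,Z^0)$ on $\{Z^0\in C_\phi\}$. For every bounded measurable
$\phi$ vanishing outside $C_\phi$, we have $\E[\phi(Z^0)\pi_M]=\beta^0$ and
\[
 \big|\Var[\phi(Z^0)\pi_M]-\Var[\phi(Z^0)s(\lambda^0,Z^0)]\big|
 \le C\|\phi\|_\infty^2/M .
\]
\end{Theorem}

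Part (iii) concerns the variance of one draw. It does not say that a large $M$ is the
best use of a given budget.

For smoother flows, the score can be estimated as a function. Let
$b:=\lfloor n/4\rfloor+1$, and let $H$ be the probability density with Fourier
transform $(1+|\xi|^2)^{-b}$. Suppose that $r\ge2b+1$, which holds if $r\ge n/2+3$. By
Theorem \ref{thmmain} and linearity, we have an unbiased estimator $\hat\chi(z)$ of
$(1-\Delta_z)^b(f,\nabla_\lambda f)(\lambda^0,z)$, where $\Delta_z$ is the Laplacian.
Given independent copies $(\zeta_i,\hat\chi_i(\zeta_i))$, with $\zeta_i$ of density
$\ell$, define
\begin{equation}\label{deffun}
 (\tilde f_N,\tilde g_N)(z):=\frac1N\sum_{i=1}^N
 \frac{\hat\chi_i(\zeta_i)}{\ell(\zeta_i)}\,H(z-\zeta_i).
\end{equation}
This is a kernel estimator whose bandwidth stays equal to one.

\begin{Theorem}\label{thmuniform}
Let Assumptions {\rm R} and {\rm S} hold with $r\ge2b+1$. The estimator
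\eqref{deffun} is unbiased, its expected cost is at most $CN$, and
\[
 \E\bigg[\sup_{|\phi|\le1}\Big|\int\phi\,\tilde g_N\,dz
 -\nabla_\lambda V^\phi(\lambda^0)\Big|^2\bigg]
 \le\E\big\|\tilde g_N-\nabla_\lambda f(\lambda^0,\cdot)\big\|_{L^1}^2\le\frac CN .
\]
If Assumption {\rm P} also holds, then
$\E\int_{C_\phi}\big|\tilde g_N/(\tilde f_N\vee\delta)-s(\lambda^0,\cdot)\big|^2dz\le C/N$.
\end{Theorem}

\subsection{Examples of price process dynamics}

\emph{Diffusions.} Let $\Phi$ be the flow of
\[
 dX_t=\mu(t,\lambda,X_t)\,dt+\sigma(t,\lambda,X_t)\,dB_t,
\]
where $B$ is a Brownian motion. Suppose that $\mu$ and $\sigma$ are continuous, that
$\sigma$ is bounded, and that their derivatives in $(\lambda,y)$ of orders $1$ to $r+4$
are bounded. Treat $\lambda$ as a constant coordinate. By \cite[Chapter 4]{Kunita},
$\Phi_{t,u}$ is a $C^{r+3}$ diffeomorphism, and its inverse solves a backward equation
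of the same type. Moreover, the derivatives of $\Phi_{t,u}$ of orders $0$ to $r+3$, and
those of its inverse of orders $0$ to $2$, have $L^p$ norms at most $C_p\br y$ for all
$p$ and $\lambda\in\Vc$. Sobolev's inequality on unit cubes, summed with polynomial
weights, gives \eqref{hypR}. See \cite{MS} for sharper estimates.

If $\sigma\sigma^\top$ is uniformly elliptic, the Bismut--Elworthy--Li formula
\cite{EL} gives Assumption S with $\alpha=1$. Five derivatives of the coefficients are
thus enough for the score in any dimension, whereas the number required in
\cite{Elie} grows with $n$. Assumption S also holds for time-homogeneous $C_b^\infty$
coefficients that satisfy H\"ormander's condition uniformly in $(\lambda,y)$, by the
Gaussian bounds on the derivatives of the density in \cite[Corollary 3.25]{KS}.

\medskip
\emph{Jumps whose sizes have no density.} Let
$dX_t=\mu(\lambda,X_t)\,dt+\sigma(\lambda)\,dS_t$, where $\mu$ and $\sigma$ are
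$C_b^{r+2}$ and $\sigma(\lambda)$ is invertible. The coordinates of $S$ are independent
symmetric pure jump L\'evy processes with L\'evy measure
$\sum_{k\ge0}2^{3k/2}(\delta_{2^{-k}}+\delta_{-2^{-k}})$. Subtracting $\sigma(\lambda)S$
leaves an ordinary differential equation, so \eqref{hypR} holds with $\Xi$ a polynomial
in $\sup_{t\le T}|S_t|$. The characteristic exponent of $S$ is of order $|\xi|^{3/2}$ at
infinity. By \cite{SSW}, the driftless semigroup then satisfies
$\|\nabla P_tg\|_\infty\le Ct^{-2/3}\|g\|_\infty$ for $t\le T$. Duhamel's formula and the
singular Gronwall inequality transfer this bound to $X$, which gives Assumption S. The
same algorithm is used in all these examples.

\subsection{What cannot be dispensed with}

\begin{Theorem}\label{thmlower}
Let $n,r\ge1$, $d=T=1$, $\lambda^0=0$ and $x\equiv0$, and let $e_1$ be the first basis
vector of $\R^n$. There is a class $\mathcal C$ of flows, which satisfy Assumptions
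{\rm R} and {\rm S} with common constants and Assumption {\rm P} with a common $\delta$
on the unit ball, for which the following holds. Consider any algorithm whose expected
cost is at most $N\ge1$ for every flow of $\mathcal C$.

\noindent{\rm(i)} If it only calls $\Phi^i_{0,T}(\lambda,x(\lambda))$, with any reuse of
seeds, its output $\hat s$ satisfies
\[
 \sup_{\mathcal C}\E|\hat s-s(0,0)|^2\ge c\,N^{-2r/(2r+2+n)} .
\]
{\rm(ii)} If it restarts freely but never uses a seed twice, then
\[
 \sup_{\mathcal C}\E|\hat s-s(0,e_1)|^2\ge c\,N^{-(r+1)/(r+2)} .
\]
{\rm(iii)} If it is unrestricted and returns a function $\tilde g$, then
\[
 \sup_{\mathcal C}\E\|\tilde g-\nabla_\lambda f(0,\cdot)\|_{L^1}^2\ge c\,N^{-2r/n}.
\]
\end{Theorem}

On the same class, Theorem \ref{thmweight}(ii) gives the rate $1/N$ at both points. It
is therefore the combination of the two facilities that yields the Monte Carlo rate.
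The rate in (ii) is $N^{-p/(p+1)}$ with $p=r+1$. By (iii), the smoothness required in
Theorem \ref{thmuniform} is optimal up to three derivatives.

\subsection{Remarks and extensions}

The proofs of the upper bounds use only finitely many intervals. They apply unchanged
to a discrete time chain whose steps satisfy Assumptions R and S, provided that it has
at least $(n+r+3)(1+\lceil12(n+r+1)^2/\alpha\rceil)$ steps. The dates $t_j$ are then
taken on its grid.

The number of arithmetic operations for \eqref{defhat} can also be given a finite mean.
Take for $K$ a product of B-splines. The inner sum in \eqref{defU} is then a combination
of a bounded number of sums of weighted monomials over boxes. Range trees
\cite{Bentley} evaluate all of them in $O(M_l(1+l)^n)$ operations, and a polynomial
factor in $l$ does not affect the convergence of the series \eqref{costsum} below.

We do not treat maps that fail to be invertible, such as Euler steps with multiplicative
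Gaussian noise, nor simulators that hide a part of their state. We also do not know
whether the number of dates must grow with $n$.

\section{Proofs}\label{secproofs}

Assumptions R and S are in force until Section \ref{secprooflower}. We write $h=h_l$ and
$\nu:=n+r+1$.

\subsection{Preliminaries}

Call a random function of $(\lambda,y,z)$ \emph{tempered} if it is bounded everywhere by
$\Xi\br y^\kappa\br z^\kappa$. Write $A\lesssim A'$ if, for every $q\ge0$, there are $\Xi$
and $\kappa$ such that
\[
 |A|\le\Xi\,\br y^\kappa\br z^{-q}A'\qquad\text{for all }(\lambda,y,z).
\]
For deterministic quantities, $\Xi$ is a constant. The exponents and the bounds on the
moments of $\Xi$ never depend on the level $l$.

By the chain rule and the inverse function theorem, the property \eqref{hypR} is
preserved by composition, by inversion, and by adding a random vector of norm at most
one. It therefore holds for $y\mapsto Y$, for $G$ and for $G^{-1}$, uniformly in $l$. The
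Jacobian of $G^{-1}$ does not vanish, so it has a constant sign. Hence $Y$, $Y^*$ and
$W^*$ are $C^{r+1}$, and they are tempered together with their derivatives up to that
order. Since $z=G(Y^*)$, we also have
\begin{equation}\label{back}
 \br z\le\Xi\,\br{Y^*}^\kappa .
\end{equation}

\begin{Lemma}\label{lembasic}
For any dates $t_0<\dots<t_{m+1}$,
\begin{align}
 &\partial^a\Gamma_{l,j}\lesssim h^{-n-|a|}
 \quad\text{and}\quad\partial^a\gamma_{l,j}\lesssim h^{-n-|a|},
 \qquad|a|\le r+1,\label{crude}\\
 &\int|\gamma_{l,j}(\lambda,y,z)|\,dz\le C\br y^\kappa h^{m\alpha/2}.\label{small}
\end{align}
Moreover, $R_{-1}g=\sum_{l\ge0}\sum_jD_{l,j}g$ pointwise for every bounded measurable $g$.
\end{Lemma}

\begin{proof}
By the chain rule, $h^{n+|a|}\partial^a\Gamma_{l,j}$ is tempered, and it vanishes unless
$|Y^*-Y|\le2$. In that case \eqref{back} gives $\br z\le\Xi\br y^\kappa$, so that we may
multiply the bound by any power of $\Xi\br y^\kappa/\br z$. This proves the first estimate
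of \eqref{crude}. The second follows by dominated convergence.

Let $|g|\le\br\cdot^k$, and let $\mu,\mu'$ be the laws of $F_i(\lambda,y)$ and
$F_i(\lambda,y')$, where $|y'-y|\le1$. By the Cauchy--Schwarz inequality and Assumptions R
and S,
\[
 |P_ig(y')-P_ig(y)|\le\Big(\int g^2\,d(\mu+\mu')\Big)^{1/2}\|\mu-\mu'\|_{\rm TV}^{1/2}
 \le C\br y^{k'}|y'-y|^{\alpha/2}
\]
for some $k'$. So each of $Q_lP_i$, $Q_{l-1}P_i$ and $\Jc_lP_i$ maps such a function to one
bounded by $Ch^{\alpha/2}\br\cdot^{k'}$. For $Q_{-1}P_i$ this is clear, since then $h=1$.
The operators $R_l$ and $D_{l,j}$ consist of $P_1$ and of $m$ such factors. Hence
\[
 |R_lg(y)|+|D_{l,j}g(y)|\le C\br y^\kappa h^{m\alpha/2}\qquad\text{for }|g|\le1 .
\]
Taking the supremum over $g$ in \eqref{repr} gives \eqref{small}. The last claim follows
from \eqref{telescope}, because $R_lg\to0$.
\end{proof}

\subsection{Regularity of the transition densities}

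\begin{proof}[Proof of Proposition \ref{propreg}]
Apply Lemma \ref{lembasic} to a subdivision of $[t,u]$ with $m=\lceil12\nu^2/\alpha\rceil$
interior dates. This subdivision serves only in the present proof. Write
$\gamma=\gamma_{l,j}$.

Let $\mathcal Q\subset\Vc\times\R^{2n}$ be a cube of side $\rho\le1$ containing $v$. Compare
$\gamma$ with its Taylor polynomial of degree $r$ at $v$. All norms on the polynomials of
degree $r$ are equivalent, so after rescaling we get, for $|a|\le r$,
\[
 \rho^{|a|}|\partial^a\gamma(v)|\le
 C\Big(\frac1{|\mathcal Q|}\int_{\mathcal Q}|\gamma|
 +\rho^{r+1}\sup_{\mathcal Q}|\nabla^{r+1}\gamma|\Big).
\]
By \eqref{small}, the mean of $|\gamma|$ on $\mathcal Q$ is at most
$C\br y^\kappa\rho^{-n}h^{6\nu^2}$. With \eqref{crude} and the choice $\rho=h^{6\nu}$, we
obtain
\[
 |\partial^a\gamma(v)|\le C\br y^\kappa\big(\rho^{-(\nu-1)}h^{6\nu^2}+\rho h^{-\nu}\big)
 \le C\br y^\kappa h^{5\nu}.
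\]
The geometric mean of this bound and of $\partial^a\gamma\lesssim h^{-\nu}$ gives
$\partial^a\gamma\lesssim h^{2\nu}$. Using \eqref{crude} once more, for $|v'-v|\le2$,
\[
 \partial^a\gamma(v')-\partial^a\gamma(v)
 \lesssim\min\big(h^{2\nu},\,h^{-\nu}|v'-v|\big)\le h^{\nu/2}|v'-v|^{1/2}.
\]
These bounds are summable in $l$. Thus $p:=\sum_{l,j}\gamma_{l,j}$ is $C^r$ and satisfies
\eqref{classA}. By Lemma \ref{lembasic} and dominated convergence, $p$ is the density of
$\Phi_{t,u}(\lambda,y)$.
\end{proof}

Let $\Ac$ be the class of $C^r$ functions that satisfy \eqref{classA} for every $q$. Set
\[
 (p\star p')(\lambda,y,z):=\int p(\lambda,y,y')\,p'(\lambda,y',z)\,dy'.
\]
The rapid decay of $p$ in $y'$ absorbs the polynomial growth of $p'$ in $y'$. Hence
$p\lesssim A$ and $p'\lesssim A'$ imply $p\star p'\lesssim AA'$ for numbers $A,A'$, and by
Leibniz's rule $\Ac$ is stable under $\star$. We let $Q_l$ and $\Jc_l$ act on the variable
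$y$. They commute with derivatives and preserve $\Ac$, with constants independent of $l$.

\subsection{Mean and variance of each level}

From now on, the dates, $m$ and $M_l$ are those of Section \ref{secestimator}, and
$y=x(\lambda)$. As $x$ is $C^{r+1}$ on the compact set $\Vc$, the bounds on partial
derivatives carry over to total derivatives in $(\lambda,z)$, and the factors
$\br y^\kappa$ become constants.

\begin{Lemma}\label{lemlevel}
For $|a|\le r$, we have $\E|\partial^aU_l(\lambda^0,z)|^2\lesssim h_l/M_l$ and
\[
 \sum_{l\ge0}\E[\partial^aU_l(\lambda^0,z)]=\partial^af(\lambda^0,z).
\]
\end{Lemma}

\begin{proof}
Let $p_i\in\Ac$ be the density of $P_i$, and set
\[
 p^-:=p_1\star Q_lp_2\star\cdots\star Q_lp_j,\qquad
 p^+:=p_{j+1}\star Q_{l-1}p_{j+2}\star\cdots\star Q_{l-1}p_{m+1}.
\]
Both belong to $\Ac$, uniformly in $l$. For $l=0$ the estimates below only assert
boundedness, so we may assume in proving them that $l\ge1$ and $\int J_l=0$.

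\smallskip
\emph{1. The mean.} The functions $\gamma_{l,j}$ and $p^-\star\Jc_lp^+$ are two densities of
$D_{l,j}$ which are continuous in $z$, so they coincide. By Leibniz's rule, a derivative of
order at most $r$ of $\gamma_{l,j}$ is a finite sum of products
\[
 \partial^{a_1}p_1\star Q_l\partial^{a_2}p_2\star\cdots\star\Jc_l\partial^{a_{j+1}}p_{j+1}
 \star\cdots\star Q_{l-1}\partial^{a_{m+1}}p_{m+1},\qquad\sum_i|a_i|\le r .
\]
By \eqref{classA}, each of the last $m$ factors is $\lesssim h$ if $|a_i|<r$, and
$\lesssim h^{1/2}$ if $|a_i|=r$. The second case occurs at most once. Therefore
\begin{equation}\label{mean}
 \E[\partial^a\Gamma_{l,j}]=\partial^a\gamma_{l,j}\lesssim h^{m-1/2}.
\end{equation}
The series $\sum_{l,j}\gamma_{l,j}$ can thus be differentiated term by term. Its sum is
$p_{0,T}$ by Lemma \ref{lembasic}, and $f(\lambda,z)=p_{0,T}(\lambda,x(\lambda),z)$. This
proves the second claim.

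\smallskip
\emph{2. The two projections.} Let $\Fc$ and $\Fc^*$ be the independent $\sigma$-fields
generated by the maps, signs and shifts of the forward and of the reverse particle. For
fixed $y'$, the change of variable used for \eqref{repr} and continuity in $z$ show that
$\E[W^*J_l(Y^*-y')]=\Jc_lp^+(\lambda,y',z)$. Also, $p^-(\lambda,y,\cdot)$ is the density of
the signed measure $\E[W\delta_Y]$. Hence
\[
 \E[\Gamma_{l,j}|\Fc]=W\,(\Jc_lp^+)(\lambda,Y,z),\qquad
 \E[\Gamma_{l,j}|\Fc^*]=W^*\,(J_l*p^-)(\lambda,y,Y^*),
\]
where the convolution acts on the last variable. The function $J_l$ has integral zero, has
$L^1$ norm at most $2$, and is supported in the ball of radius $2h$. By \eqref{classA}, all
the derivatives of order at most $r$ of $\Jc_lp^+$ and $J_l*p^-$ are therefore
$\lesssim h^{1/2}$.

We now apply the chain rule. The derivatives of $Y$, $Y^*$ and $W^*$ are tempered, and
\eqref{back} turns rapid decay in $Y^*$ into rapid decay in $z$. By \eqref{crude},
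derivatives commute with the conditional expectations. We obtain
\begin{equation}\label{proj}
 \E[\partial^a\Gamma_{l,j}|\Fc]\lesssim h^{1/2},\qquad
 \E[\partial^a\Gamma_{l,j}|\Fc^*]\lesssim h^{1/2}.
\end{equation}

\emph{3. The second moment.} Expand the square of $\partial^aU_{l,j}$ and sort the pairs of
terms according to whether they share no particle, one particle or both. This is Hoeffding's
decomposition \cite{Hoeffding}. With $\Gamma:=\partial^a\Gamma_{l,j}$, it gives
\[
 \E|\partial^aU_{l,j}|^2\le(\E\Gamma)^2
 +\frac{\E\big[\E[\Gamma|\Fc]^2\big]+\E\big[\E[\Gamma|\Fc^*]^2\big]}{M_l}
 +\frac{\E\Gamma^2}{M_l^2}
 \lesssim h^{2m-1}+\frac h{M_l}+\frac{h^{-2n-2r}}{M_l^2},
\]
by \eqref{mean}, \eqref{proj} and \eqref{crude}. With the choice \eqref{choice}, each of the
three terms is at most $h/M_l=h^{2n+2r+2}$. Summing over $j$ concludes the proof.
\end{proof}

\subsection{Evaluation by calls to the simulator}

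We invert the maps by compass search, see \cite{KLT}. It is slow, but it needs no knowledge of
the constants in \eqref{hypR}.

\begin{Lemma}\label{leminv}
Let $F=F_j(\lambda,\cdot)$, with a fixed seed. There is an algorithm which, given $z\in\R^n$
and an integer $i\ge0$, makes at most $\Xi\br z^\kappa(i+1)$ calls and returns a point within
$\Xi\br z^\kappa2^{-i}$ of $F^{-1}(z)$. Here $\Xi$ and $\kappa$ do not depend on
$(\lambda,z,i)$.
\end{Lemma}

\begin{proof}
Let $g(y):=|F(y)-z|^2$. Start from $0$, and perform one round for each mesh
$\tau=1,2^{-1},\dots,2^{-i}$. In a round, move to one of the $2n$ neighbours of the current
point in $\tau\Z^n$ with a strictly smaller value of $g$, for as long as there is one.

Let $\mathcal B$ be the closed ball of centre $z$ and radius $|F(0)-z|$. All the visited points
lie in $F^{-1}(\mathcal B)$. By \eqref{hypR}, there is $A$ with $1\le A\le\Xi\br z^\kappa$ that
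bounds $|y|$ and $|(\nabla F)^{-1}|$ on $F^{-1}(\mathcal B)$, as well as the second derivatives
of $g$ within distance one of this set. As $\mathcal B$ is convex, $F^{-1}$ is $A$-Lipschitz on
$\mathcal B$.

No point is visited twice in a round, so the first round visits at most $CA^n$ points. When the
round of mesh $\tau$ ends at $y$, no neighbour is better, and Taylor's formula gives
$|\nabla g(y)|\le\sqrt nA\tau$. Since $\nabla g=2\nabla F^\top(F-z)$, we get
$|F(y)-z|\le\sqrt nA^2\tau$. As $g$ decreases along the search, $y$ and all the later points lie
within $\sqrt nA^3\tau$ of $F^{-1}(z)$. The next round therefore visits at most $CA^{3n}$ points.
Each visit costs at most $2n+1$ calls.
\end{proof}

\begin{Lemma}\label{lemnum}
For $|a|\le r$ and $\eps\in(0,1]$, one can compute $U_l^\eps$, with the seeds and shifts of $U_l$,
such that
\[
 \E|U_l^\eps-\partial^aU_l(\lambda^0,z)|^2\le C\br z^\kappa\eps^2,
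\]
at an expected cost of at most $C\br z^\kappa M_l\,(1+l+\ln(1/\eps))$.
\end{Lemma}

\begin{proof}
A forward particle is computed exactly with $j$ calls. For a reverse particle, invert
$F_{m+1},\dots,F_{j+1}$ in turn by Lemma \ref{leminv} with precision index $i$, subtracting the
shifts in between. The exact and the approximate intermediate points are tempered, and so are the
Lipschitz constants of the inverse maps on balls that contain them. The error on $Y^*=G^{-1}(z)$ is
thus at most $\Xi\br z^\kappa2^{-i}$. Replace $\nabla_zG^{-1}$ by forward difference quotients, with
step $2^{-i/2}$, of these approximate inverses. The error on this matrix, and hence on $W^*$, is at
most $\Xi\br z^\kappa2^{-i/2}$. Since $|J_l|+|\nabla J_l|\le Ch^{-n-1}$, each term of \eqref{defU} is
computed with an error of at most $\Xi\br z^\kappa h^{-n-1}2^{-i/2}$.

Let $U_l^\eps$ be the iterated forward difference quotient of order $a$ at $(\lambda^0,z)$, with step
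$\tau\le1/r$, of this approximation of $U_l$. By \eqref{crude}, the error on each term is at most
\[
 \Xi\br z^\kappa\big(\tau h^{-\nu}+\tau^{-r}h^{-n-1}2^{-i/2}\big).
\]
Take $\tau:=\eps h^\nu/r$, and let $i$ be the smallest integer such that
$2^{-i/2}\le\eps\tau^rh^{n+1}$. The error on each term is then at most $\Xi\br z^\kappa\eps$, and
Minkowski's inequality gives the first claim. There are $2mM_l$ particles, each evaluated at a bounded
number of points, and $i\le C(1+l+\ln(1/\eps))$. Lemma \ref{leminv} gives the second claim.
\end{proof}

\subsection{Unbiasedness, variance and central limit theorem}

\begin{proof}[Proof of Theorem \ref{thmmain}]
Since $M_l^{-1}\le h_l$ and $\br z^\kappa e^{-2|z|}\lesssim1$, Lemmas \ref{lemlevel} and \ref{lemnum}
give
\[
 \E[\Delta_{l,k}^2]\lesssim4^{-k}h_l/M_l .
\]
In particular $\sum_{l,k}\E|\Delta_{l,k}|<\infty$. The sum over $k$ telescopes, and
\[
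 \E[\hat f_a(z)]=\sum_{l,k}\E[\Delta_{l,k}]=\sum_l\E[\partial^aU_l(\lambda^0,z)]
 =\partial^af(\lambda^0,z).
\]
Moreover,
\[
 \E[\hat f_a(z)^2]=\sum_{l,k}\frac{\E[\Delta_{l,k}^2]}{\varpi_{l,k}}
 \lesssim\sum_{l,k}2^{-k}h_l^{1/2}<\infty .
\]
Finally $\ln(1/\eps_{l,k})\le C(k+l+|z|)$. By Lemma \ref{lemnum}, the expected cost is at most
\begin{equation}\label{costsum}
 C\br z^\kappa\sum_{l,k}2^{-k}h_l^{1/2}(1+k+l+|z|)\le C\br z^{\kappa+1}.
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmweight}]
(i) By Proposition \ref{propreg}, $\partial^aV^\phi(\lambda^0)=\int\phi\,\partial^af(\lambda^0,\cdot)$.
By Theorem \ref{thmmain}, $\E[\phi(\zeta)^2\pi^2]=\int\phi^2\,\E[\hat f_a^2]/\ell$ is finite, and
conditioning on $\zeta$ gives the mean. The expected cost is at most
$C\int\br z^{\kappa_0}\ell(z)\,dz<\infty$.

(ii) Write $f$ and $s$ for their values at $(\lambda^0,z)$. Since $f>\delta$, we have
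$|\bar f_N\vee\delta-f|\le|\bar f_N-f|$, and therefore
\begin{equation}\label{ratio}
 \Big|\frac{\bar g_N}{\bar f_N\vee\delta}-s\Big|
 \le\frac{|\bar g_N-\nabla_\lambda f|+|s|\,|\bar f_N-f|}{\delta}.
\end{equation}
The score is bounded on $C_\phi$, so Theorem \ref{thmmain} gives the mean square error. With
probability tending to one, $\bar f_N>\delta$ and $\hat s_N-s=(\bar g_N-s\bar f_N)/\bar f_N$. The
numerator is a mean of independent, identically distributed, centred and square integrable vectors.
The central limit theorem and Slutsky's lemma apply.

(iii) We estimate $1/f$ by a randomized geometric series, as in \cite{Booth}. Let $\bar m>\delta^2$ be
the given bound. Set $c_0:=\delta/\bar m$ and $\rho:=1-c_0\delta/2$. For $z\in C_\phi$,
\[
 \E\big[(1-c_0\hat f(z))^2\big]\le1-2c_0\delta+c_0^2\bar m=1-c_0\delta<\rho .
\]
Let $\Prob(\Theta=k)=(1-\rho)\rho^k$ for $k\ge0$, and set
\[
 \pi(z):=\hat g(z)\,\frac{c_0}{(1-\rho)\rho^{\Theta}}\prod_{i=1}^{\Theta}\big(1-c_0\hat f^{(i)}(z)\big),
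\]
where $\Theta$, $\hat g(z)$ and the copies $\hat f^{(i)}(z)$ of $\hat f(z)$ are independent. Then
\[
 \E|\pi(z)|^2\le C\sum_{k\ge0}\Big(\frac{1-c_0\delta}{\rho}\Big)^k<\infty,\qquad
 \E[\pi(z)]=\nabla_\lambda f\cdot c_0\sum_{k\ge0}(1-c_0f)^k=s .
\]
The expected cost is bounded on $C_\phi$. If $Z^0\in C_\phi$, let $\pi_M$ be the mean of $M$
conditionally independent copies of $\pi(Z^0)$, computed with new seeds. Otherwise let $\pi_M:=0$.
Conditioning on $Z^0$, the difference of the two variances is
$M^{-1}\E\big[\phi(Z^0)^2\,\Var[\pi(Z^0)|Z^0]\big]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmuniform}]
Let $\psi:=(f,\nabla_\lambda f)(\lambda^0,\cdot)$. By Proposition \ref{propreg}, $\psi$ is $C^{2b}$ with
rapidly decreasing derivatives. Taking Fourier transforms shows that $\psi=H*(1-\Delta_z)^b\psi$, so each
term of \eqref{deffun} has mean $\psi$.

Let $\|\cdot\|$ be the norm of the Hilbert space $L^2(\br z^{2n}dz)$. It dominates the $L^1$ and $L^2$
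norms up to a constant. Since $4b>n$, all the derivatives of $(1+|\xi|^2)^{-b}$ are square integrable.
Hence $\|H\|<\infty$ and $\|H(\cdot-\zeta)\|\le\br\zeta^n\|H\|$. By independence and Theorem
\ref{thmmain},
\[
 \E\|(\tilde f_N,\tilde g_N)-\psi\|^2
 \le\frac{\|H\|^2}N\int\frac{\br\zeta^{2n}\,\E|\hat\chi(\zeta)|^2}{\ell(\zeta)}\,d\zeta\le\frac CN .
\]
This gives the first estimate, and the second follows from \eqref{ratio}. The cost is bounded as in
Theorem \ref{thmweight}(i).
\end{proof}

\subsection{Lower bounds}\label{secprooflower}

\begin{proof}[Proof of Theorem \ref{thmlower}]
Let $B$ be a Brownian motion of $\R^n$. The class $\mathcal C$ consists of the flows
\[
 \Phi_{t,u}(\lambda,y)=\Psi_u\big(\Psi_t^{-1}(y-t\theta(\lambda)e_1)+B_u-B_t\big)+u\theta(\lambda)e_1,
 \qquad\Psi_t(y):=y+t\,\omega(y)e_1 .
\]
Here $\theta:[-1,1]\to\R$ and $\omega:\R^n\to\R$ are smooth, and their derivatives of orders $0$ to $r+2$
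are bounded by $1$ and by $1/(2n)$ respectively. Then $|\nabla\Psi_t-{\rm Id}|\le1/2$. Assumption R holds
with $\Xi=C(1+|B_u-B_t|)$, and Assumption S holds with $\alpha=1$ and constant $C(u-t)^{-1/2}$, uniformly on
$\mathcal C$. With $\varphi$ the standard Gaussian density,
\[
 f(\lambda,z)=f_\omega(z-\theta(\lambda)e_1),\qquad
 f_\omega:=(\varphi\circ\Psi_1^{-1})\,\det\nabla\Psi_1^{-1},
\]
which also gives Assumption P.

For (i) and (ii) we use Le Cam's two point method, see \cite[Chapter 2]{Tsybakov}. Suppose that the targets
of two flows differ by $D$, and that the laws of the histories of the first $10N$ calls are within $1/2$ in
total variation. By Markov's inequality, the algorithm makes more than $10N$ calls with probability at most
$1/10$. The two probabilities of an error of at least $D/2$ therefore add up to at least $2/5$, and one of
the two mean square errors is at least $D^2/20$. By Pinsker's inequality, it is enough that the Kullback
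divergence between the histories be at most $1/2$.

Fix a smooth $\psi\ge0$, with compact support in $(-1/2,1/2)^n$, such that $\psi(y)=y_1^2/2$ near $0$. Below,
$c_1>0$ is a small constant independent of $N$.

\smallskip
(i) Take $\theta(\lambda)=\lambda$, and compare $\omega=0$ with $\omega=c_1h^{r+2}\psi(\cdot/h)$. The calls
with seed $i$ return $\Psi_1(B^i_1)+\lambda e_1$. So $10N$ calls reveal no more than $10N$ independent draws
from $f_\omega$. The ratio $f_\omega/\varphi$ is $1+O(c_1h^{r+1})$ on a cube of volume $h^n$, and it equals $1$
elsewhere. The divergence is thus at most $Cc_1^2Nh^{2r+2+n}$. Near $0$, we have
$\Psi_1(y)=y+c_1h^ry_1^2e_1/2$, so that
\[
 s(0,0)=-\partial_1\ln f_\omega(0)=c_1h^r,
\]
whereas $s(0,0)=0$ for $\omega=0$. The choice $h=N^{-1/(2r+2+n)}$ gives the claim.

\smallskip
(ii) Take $\omega=0$, and compare $\theta=0$ with $\theta=c_1h^{r+2}\sin(\cdot/h)$. Given the past, a call with
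a new seed returns a Gaussian vector with mean $y+(u-t)\theta(\lambda)e_1$ and covariance $(u-t){\rm Id}$. By the
chain rule for the Kullback divergence, the divergence is at most $5Nc_1^2h^{2r+4}$. The score
$s(0,e_1)=\theta'(0)$ equals $0$ in the first case and $c_1h^{r+1}$ in the second. Take $h=N^{-1/(2r+4)}$.

\smallskip
(iii) Take $\theta(\lambda)=\lambda$ and $1/h=\lceil(8N)^{1/n}\rceil$. Cut $[0,1]^n$ into $h^{-n}\ge8N$ cubes of
side $h$, with centres $y^k$. Let
\[
 \omega:=c_1h^{r+2}\sum_k\epsilon_k\,\psi\big((\cdot-y^k)/h\big),
\]
where the $\epsilon_k$ are independent fair signs. Each $\Psi_t$ maps each cube onto itself, and its restriction
to the $k$-th cube depends only on $\epsilon_k$. The same is true of the restriction of
$\nabla_\lambda f(0,\cdot)=-\partial_1f_\omega$.

Let $f^\pm$ be the two versions of $f_\omega$ obtained by setting $\epsilon_k=\pm1$, and let $\Psi^\pm_1$ be the
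corresponding maps. The difference $f^+-f^-$ has compact support inside the $k$-th cube. The function
$\chi(z):=(z_1-y_1^k)^2/h^2$ is bounded by $1$ on this cube. Integrating by parts and changing variables,
\begin{align*}
 \int|\partial_1(f^+-f^-)|
 &\ge\Big|\int\big(\partial_1\chi(\Psi_1^+(y))-\partial_1\chi(\Psi_1^-(y))\big)\varphi(y)\,dy\Big|\\
 &=4c_1h^r\int\psi\big((y-y^k)/h\big)\varphi(y)\,dy\;\ge\;c\,h^{r+n}.
\end{align*}

Give the algorithm all the Brownian paths. The answer to a call is then determined by at most two signs: that of
the cube containing $y-t\lambda e_1$, and next that of the cube containing
$\Psi_t^{-1}(y-t\lambda e_1)+B_u-B_t$. Reveal these signs as well. Given the final history, the unrevealed signs are
still independent and fair. With probability at least $1/2$ there are at most $2N$ calls, and then at least
$h^{-n}/2$ signs are unrevealed. By the triangle inequality, each of the corresponding cubes contributes at least
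$ch^{r+n}/2$ to the conditional expectation of the $L^1$ error. The mean $L^1$ error is therefore at least
$ch^r\ge cN^{-r/n}$, and Jensen's inequality completes the proof.
\end{proof}

\end{document}
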